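# LEAST SQUARES FITTING WITH CONTINUOUS BIVARIATE SPLINES IS SUP-NORM STABLE ON ALL TRIANGULATIONS EXACTLY FROM DEGREE THREE

Claude

*Autonomous unpublished manuscript*

**Abstract:** Supremum norm theory for spline regression over triangulations has required control of the mesh and comparable numbers of observations in the triangles. We show that continuous splines of degree $d\ge3$ need neither. On every planar triangulation, and with an arbitrary positive weight on each triangle, the least squares projection has supremum norm at most $700(d+1)(d+2)$. This is a bivariate counterpart of de Boor's conjecture, and its range is exact. There is no mesh-independent bound for $d=1$ (Oswald's theorem), for $d=2$, for $C^r$ splines with $r\ge1$, or in three or more variables. We deduce local error bounds and asymptotic normality for continuous splines with small penalties, under designs that are nearly uniform within each triangle but arbitrarily unbalanced between triangles. For $r\ge1$, we show that the imbalance factor in the bias bound of Lai and Wang (2013) cannot be removed.

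*Key words and phrases:* De Boor's conjecture, least squares, Lebesgue constant, spline, triangulation, unbalanced design.

## 1. Introduction

Splines over triangulations are attractive for spatial regression because the triangles can follow the domain, the signal and the data. Uniform error bounds and pointwise inference for these estimators rest on the supremum norm of the least squares projection, its Lebesgue constant. See Huang (2003), Belloni et al. (2015) and Chen and Christensen (2015).

The available bounds on this constant give up much of the flexibility of the method. Building on von Golitschek and Schumaker (2002), Lai and Wang (2013) obtained convergence rates and asymptotic normality for bivariate penalized splines. Their triangulations are quasi-uniform, which excludes local refinement and long thin triangles. Their bias bound carries a factor $F_2/F_1$ that grows with the imbalance between the numbers of observations in the triangles, and they caution against triangles that hold too many observations. Later work on integrated losses also restricts the mesh. Huang and Su (2021) assume quasi-uniformity, and Pyeon, Lim, and Jeong (2026) assume a form of shape regularity.

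In one variable no mesh condition is needed. Ciesielski (1963) proved this for linear splines, de Boor (1973) conjectured it for all degrees, and Shadrin (2001) proved the conjecture.

In several variables, Douglas, Dupont, and Wahlbin (1975) treated quasi-uniform meshes. Crouzeix and Thomée (1987), Bank and Yserentant (2014) and Diening, Storn, and Tscherpel (2021) obtained stability in Lebesgue or Sobolev norms for continuous splines when the sizes of neighboring elements change at a limited rate. Oswald (2008) showed that for continuous linear splines the Lebesgue constant is unbounded over all triangulations. To our knowledge, no bound free of mesh conditions has been known for continuous splines of any positive degree on triangulations.

We show that in the plane Oswald's phenomenon stops at degree two. For continuous splines of every degree $d\ge3$, the Lebesgue constant is bounded independently of the angles, the sizes and the vertex valences of the triangulation, and of the weight given to each triangle. We also show that no other degree, smoothness or dimension above one has this property.

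The two restrictions of Lai and Wang (2013) turn out to be the same restriction. Continuity across an edge is preserved when each triangle is mapped affinely onto a reference triangle. After this map, the area of a triangle and its number of observations both enter only as a scalar weight. Each normal equation is then a weighted average of equations on the reference triangle, so a contraction property of that one triangle holds for all meshes and all weights at once.

Averaging of this kind underlies the univariate arguments of Ciesielski (1963) and Crouzeix and Thomée (1987). We split a polynomial into vertex, edge and interior parts using extensions of minimal norm, a device used by Ainsworth and Jiang (2019) to precondition mass matrices, and we compute in the collapsed coordinates of Dubiner (1991). The new step is an exact evaluation of how the parts interact. Each edge is coupled to each of the other two with strength exactly $1/2$, in every degree $d\geq 2$, so ordinary block diagonal dominance always fails. For $d\ge3$, however, the two couplings are extremal in different directions, and this leaves enough room for a contraction.

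Section 2 sets up the notation and the estimator. Section 3 states the results, and Section 4 gives the examples that show their sharpness. Section 5 is a short discussion. The proofs of the positive results are in the Supplement that follows it.

## 2. Triangulations and Spline Estimators

### 2.1. Triangulations

A triangulation $\triangle$ consists of $N$ nondegenerate closed triangles, any two of which are disjoint or meet in a common vertex or a common edge. Their union is $\Omega$. Nothing else is assumed about $\triangle$.

For $\tau\in\triangle$, let $|\tau|$, $\rho_\tau$ and $A_\tau$ be its diameter, inradius and area, and put $|\triangle|=\max_\tau|\tau|$. Let $\operatorname{dist}(\tau,\tau')$ be the least number of steps leading from $\tau$ to $\tau'$, where a step joins two triangles that intersect.

Let $\mathbf P_d$ be the bivariate polynomials of degree at most $d$, and write
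$$M=\dim\mathbf P_d=(d+1)(d+2)/2 .$$
The space $S^r_d(\triangle)$ consists of the $C^r$ functions on $\Omega$ that belong to $\mathbf P_d$ on every triangle. We use the normalized inner products
$$\langle f,g\rangle_\tau=\frac1{A_\tau}\int_\tau fg,\qquad \|f\|_\tau^2=\langle f,f\rangle_\tau ,$$
and write $\|f\|_{\infty,\tau}$ for the supremum norm on $\tau$. Constants denoted by $C_d$ depend only on $d$.

Given weights $w_\tau>0$, define
$$P_wf=\operatorname*{argmin}_{s\in S^0_d(\triangle)}\ \sum_{\tau\in\triangle}w_\tau\|f-s\|_\tau^2 .$$
The choice $w_\tau=A_\tau$ gives the ordinary $L^2$ projection. We write $\|P_w\|_\infty$ for the operator norm on $L^\infty(\Omega)$.

### 2.2. Penalized spline estimators

The observations are
$$Y_i=m(\mathbf X_i)+\sigma(\mathbf X_i)\epsilon_i,\qquad i=1,\dots,n,$$
where $m$ is continuous and the $\epsilon_i$ are i.i.d. with mean zero and variance one, independent of the design. Unless stated otherwise, we condition on the design. Each $\mathbf X_i$ is assigned to one triangle containing it. Let $n_\tau$ be the number of points assigned to $\tau$, and let $\langle f,g\rangle_{n,\tau}$ be the average of $fg$ over these points.

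As in Lai and Wang (2013), the energy is computed triangle by triangle:
$$\mathcal E(s)=\sum_\tau\mathcal E_\tau(s,s),\qquad \mathcal E_\tau(f,g)=\int_\tau (f_{x_1x_1}g_{x_1x_1}+2f_{x_1x_2}g_{x_1x_2}+f_{x_2x_2}g_{x_2x_2}).$$
For $\lambda\ge0$, the estimator $\widehat m_\lambda$ minimizes
$$\sum_{i=1}^n\{Y_i-s(\mathbf X_i)\}^2+\lambda\mathcal E(s)\tag{2.1}$$
over $S^r_d(\triangle)$. Lai and Wang take $r\ge1$, whereas our positive results concern $r=0$.

Their constants $F_1$ and $F_2$ are taken here to be the best ones for which
$$F_1\|p\|_{\infty,\tau}\le\{n_\tau\langle p,p\rangle_{n,\tau}\}^{1/2}\le F_2\|p\|_{\infty,\tau}\qquad(p\in\mathbf P_d,\ \tau\in\triangle).$$
Taking $p=1$ shows that $F_2/F_1\ge(\max n_\tau/\min n_\tau)^{1/2}$.

## 3. Theoretical Results

### 3.1. Stability of the projection

Throughout, $C_0=1400$ and $q=0.992$. We have not tried to optimize these values.

**Theorem 1.** *Let $d\ge3$. For every triangulation $\triangle$, all positive weights $w_\tau$, every $f\in L^2(\Omega)$ and every $\tau\in\triangle$,*
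$$\|P_wf\|_\tau\le C_0\max_{\tau'\in\triangle}q^{\operatorname{dist}(\tau,\tau')}\|f\|_{\tau'} .\tag{3.1}$$
*Consequently $\|P_w\|_\infty\le700(d+1)(d+2)$.*

**Remark 1.** The $L^2$ projection is self-adjoint. By duality and interpolation, it therefore obeys the same bound on $L^p(\Omega)$ for all $1\le p\le\infty$ and all triangulations, once $d\ge3$.

The constants in (3.1) do not depend on the degree. The supremum norm must grow with $d$, because it does so on a single triangle. The next result shows that the worst triangulation is not much worse than a single triangle.

**Proposition 1.** *Let $\Lambda_d$ be the Lebesgue constant of the $L^2$ projection onto $\mathbf P_d$ on one triangle. There is an absolute constant $C$ such that, for $d\ge3$,*
$$\Lambda_d\le\sup_{\triangle,w}\|P_w\|_\infty\le C(\log d)^{1/2}\Lambda_d .$$

Together with Oswald's theorem and the examples of Section 4, Theorem 1 settles the analogue of de Boor's question for the spaces $S^r_d$ in every dimension.

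**Theorem 2.** *Let $\nu\ge2$, $r\ge0$ and $d\ge1$. The Lebesgue constants of the $L^2$ projections onto $S^r_d(\triangle)$ are bounded, over all conforming simplicial partitions $\triangle$ of polyhedral domains in $\mathbb R^\nu$, if and only if*
$$\nu=2,\qquad r=0,\qquad d\ge3 .$$

### 3.2. Convergence rate

Put $\eta=1/(4C_0)$, and measure the local strength of the penalty by
$$\lambda_\tau=\frac{\lambda}{n_\tau}\ \sup_{0\ne p\in\mathbf P_d}\frac{\mathcal E_\tau(p,p)}{\|p\|_\tau^2}.$$
We use the following conditions.

(A1) For every $\tau$, $n_\tau\ge1$ and $\big|\langle p,p\rangle_{n,\tau}-\|p\|_\tau^2\big|\le\eta\|p\|_\tau^2$ for all $p\in\mathbf P_d$.

(A2) For every $\tau$, $\lambda_\tau\le\eta$.

(A3) $E\exp\{u\sigma(\mathbf X_i)\epsilon_i\}\le\exp(\bar\sigma^2u^2/2)$ for all real $u$ and all $i$.

**Remark 2.** None of these conditions compares two triangles. An affine change of variables gives $\lambda_\tau\le C_d\lambda A_\tau/(n_\tau\rho_\tau^4)$. For a quasi-uniform triangulation and a balanced design, (A2) therefore holds when $\lambda=o(n/N^2)$, as assumed in Theorem 2 of Lai and Wang (2013).

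Condition (A1) holds for random designs that are nearly uniform within triangles. Suppose that, given the counts, the points in $\tau$ are i.i.d. with density between $(1-\eta/3)/A_\tau$ and $(1+\eta/3)/A_\tau$. By (S.1) below, the squares of an orthonormal basis of $\mathbf P_d$ for this density sum to at most $2M^2$. The matrix Chernoff inequality (Tropp (2012), Theorem 1.1), with deviation $\eta/3$, then bounds the probability that (A1) fails by
$$2M\sum_\tau\exp\{-\eta^2n_\tau/(54M^2)\}.$$
For fixed $d$ it thus suffices that $\min_\tau n_\tau/\log(2N)\to\infty$.

Define the local approximation errors and their weighted maximum by
$$\delta_k(\tau)=\inf_{p\in\mathbf P_k}\|m-p\|_{\infty,\tau},\qquad B_\tau=\max_{\tau'}q^{\operatorname{dist}(\tau,\tau')}\{\delta_d(\tau')+\lambda_{\tau'}\delta_1(\tau')\}.$$

**Theorem 3.** *Let $r=0$ and $d\ge3$, and let $\triangle$ be any triangulation. Under (A1) and (A2),*
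$$\|E\widehat m_\lambda-m\|_{\infty,\tau}\le C_dB_\tau\qquad\text{for all }\tau\in\triangle.\tag{3.2}$$
*If (A3) also holds and $0<\alpha<1$, then with probability at least $1-\alpha$,*
$$\|\widehat m_\lambda-m\|_{\infty,\tau}\le C_d\Big\{B_\tau+\bar\sigma\sqrt{\frac{\log(2N/\alpha)}{n_\tau}}\Big\}\qquad\text{for all }\tau\in\triangle.$$

**Remark 3.** Let $m\in W^{\ell+1,\infty}(\Omega)$ with $1\le\ell\le d$. Taylor's formula, which needs no shape condition, gives
$$\|\widehat m_\lambda-m\|_{\infty,\Omega}=O_P\Big\{|\triangle|^{\ell+1}+\max_\tau\lambda_\tau|\tau|^2+\sqrt{\frac{\log(2N)}{\min_\tau n_\tau}}\Big\}.$$
This is the optimal rate of Stone (1982) when $|\triangle|\asymp(\log n/n)^{1/(2\ell+4)}$, $\min n_\tau\ge cn|\triangle|^2$ and $\max\lambda_\tau=O(|\triangle|^{\ell-1})$. It remains so when half of the sample lies in one triangle, although $F_2/F_1$ is then at least of order $N^{1/2}$.

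Smooth splines behave differently, even on good triangulations.

**Proposition 2.** *Let $r\ge1$, $d\ge r+1$, $\ell\ge1$ and $\lambda=0$. There is a sequence of regression problems with the following properties. The triangulations have four triangles, with diameters and inradii bounded away from zero and infinity. The designs satisfy (A1), the functions $m$ are bounded in $W^{\ell+1,\infty}$, and, for a constant $c>0$,*
$$\|E\widehat m_0-m\|_{\infty,\Omega}\ge c\,F_2/F_1\to\infty .$$

### 3.3. Asymptotic normality

Let $n_\tau^*$ be the number of observations in the triangles that meet $\tau$. In the next theorem $d$ and the law of $\epsilon_i$ are fixed, while the triangulation, the design, $\lambda$ and $\mathbf x$ may vary with $n$.

**Theorem 4.** *Let $r=0$ and $d\ge3$. Assume (A1), (A2) and $0<c_\sigma\le\sigma(\cdot)\le C_\sigma$. For $\mathbf x\in\tau$,*
$$\frac{c_\sigma^2}{18\,n_\tau^*}\le\operatorname{Var}\widehat m_\lambda(\mathbf x)\le\frac{2M^2C_\sigma^2}{n_\tau}.$$
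*If in addition $\min_{\tau'}n_{\tau'}\to\infty$ and $n_\tau^*B_\tau^2\to0$, then*
$$\frac{\widehat m_\lambda(\mathbf x)-m(\mathbf x)}{\sqrt{\operatorname{Var}\widehat m_\lambda(\mathbf x)}}\Rightarrow N(0,1).$$

The noise term is handled as in Huang (2003). The new ingredient is the bias bound (3.2).

## 4. Examples

Oswald (2008) proved that, in every dimension $\nu\ge2$, the Lebesgue constants of the $L^2$ projections onto $S^0_1(\triangle)$ are unbounded over simplicial partitions. Examples 1–3 supply the other negative cases of Theorem 2. Example 4 proves Proposition 2, and Example 5 concerns the role of (A1).

**Example 1** ($\nu=2$, $r=0$, $d=2$). Fix $J\ge1$ and let $R\to\infty$. Generation $0$ is the triangle with base $[0,1]\times\{0\}$ and apex $(1/2,1)$. For $j=1,\dots,J$, take each of the two upper edges of each triangle of generation $j-1$ as a new base, and put the new apex at height $R^j$ vertically above its midpoint. This gives a triangulation in which the triangles of generation $j$ have area $2^{-j-1}R^j$. Every vertex belongs to a triangle of generation $J$.

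Let $f=(-1)^j$ on generation $j<J$ and $f=0$ on generation $J$. Let $s$ be its $L^2$ projection. Suppose that all Lebesgue constants were at most $K$, so that $|s|\le K$.

Since $\int s^2\le\int f^2=O(R^{J-1})$, the spline $s$ tends to zero uniformly on generation $J$, and hence at every vertex. Let $y_\tau$ be the value of $s$ at the midpoint of the base of $\tau$. The quadratic Lagrange basis functions $\chi,\chi'$ of two distinct midpoints satisfy
$$\|\chi\|^2_\tau=\tfrac{32}{180},\qquad\langle\chi,\chi'\rangle_\tau=\tfrac{16}{180},\qquad\langle\chi,1\rangle_\tau=\tfrac{60}{180}.$$

Let $\tau$ be of generation $j<J$, with children $\tau'$ and $\tau''$. The only other triangle on the base of $\tau$ is its parent, if it has one, whose area is $2A_\tau/R$. The normal equation for that base is therefore
$$32y_\tau+16(y_{\tau'}+y_{\tau''})=60(-1)^j+o(1).$$
Backward induction gives $y_\tau\to\frac{15}8(-1)^j(J-j)$. Thus $K\ge15J/8$ for every $J$, a contradiction.

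**Example 2** ($\nu\ge3$, $r=0$, $d\ge1$). Let $\triangle'$ be a simplicial partition in $\mathbb R^{\nu-1}$. Let $\triangle$ be the cone over it, with points $(t,ty)$, where $0\le t\le1$ and $y$ lies in the domain of $\triangle'$. Lebesgue measure is $t^{\nu-1}dt\,dy$. Splitting into homogeneous parts writes every member of $S^0_d(\triangle)$ as $\sum_{k=0}^dt^ks_k(y)$ with $s_k\in S^0_k(\triangle')$.

Choose $0\ne H\in\operatorname{span}(t,\dots,t^d)$ orthogonal to $t^2,\dots,t^d$ in $L^2(t^{\nu-1}dt)$. Let $P$ and $P'$ be the $L^2$ projections onto $S^0_d(\triangle)$ and $S^0_1(\triangle')$. For bounded $g$,
$$P\{H(t)g(y)\}=H(t)(P'g)(y).\tag{4.1}$$
Indeed, the right side belongs to $S^0_d(\triangle)$. The residual $H\cdot(g-P'g)$ is orthogonal to $t^ks_k$ for $k\le1$ by the definition of $P'$, and for $k\ge2$ by the choice of $H$. Hence $\|P\|_\infty\ge\|P'\|_\infty$, which is unbounded by Oswald's theorem.

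**Example 3** ($\nu\ge2$, $r\ge1$, $d\ge1$). Let $\tau$ be the standard simplex. Attach a second simplex to its facet $x_\nu=0$, with apex $z=(R,0,\dots,0,-h)$. Let $f=x_1$ on $\tau$ and $f=0$ elsewhere, and let $s$ be its projection.

Comparison with the polynomial $x_1$ shows that $s|_\tau\to x_1$ as $h\downarrow0$. Since $s$ is $C^1$, the derivative of $u\mapsto s(uz)$ at $u=0$ tends to $R$. Markov's inequality on $[0,1]$ gives $\liminf_{h\downarrow0}\|s\|_\infty\ge R/(2d^2)$, and $R$ is arbitrary.

**Example 4** (proof of Proposition 2). Write points as $(x,y)$. For $0<h\le1/2$, let $\tau_0,\dots,\tau_3$ be the triangles spanned by the origin and consecutive points of the list
$$(1,-1),\quad(1,0),\quad(0,1),\quad(-1,h),\quad(-1,-1).$$
The interior edges lie on the lines $y=0$, $x=0$ and $y+hx=0$.

Fix a finite set of interior points of a reference triangle that satisfies (A1), which exists by Remark 2. Map it affinely into each $\tau_i$, and repeat the points in $\tau_0$ and $\tau_3$ exactly $W$ times. Then $F_2/F_1\asymp W^{1/2}$. All constants below are independent of $h$ and $W$.

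The function
$$s^*=0\ \text{ on }\tau_0,\qquad s^*=-\frac{y^{r+1}}h\ \text{ on }\tau_1\cup\tau_2,\qquad s^*=\frac{(y+hx)^{r+1}-y^{r+1}}h\ \text{ on }\tau_3$$
belongs to $S^r_d(\triangle)$, and it is bounded on $\tau_0\cup\tau_3$ uniformly in $h$. The distinct design points are uniformly separated. So there is an $m$, bounded in $W^{\ell+1,\infty}$, that equals $s^*$ at the design points of $\tau_0\cup\tau_3$ and vanishes at the others.

Let $s=E\widehat m_0$, with polynomial pieces $s_i$. It is the least squares fit to the values of $m$, so its residual sum of squares is at most that of $s^*$, which is $O(h^{-2})$. The monomial coefficients of $s-s^*$ on $\tau_0$ and $\tau_3$ are therefore at most $C/(hW^{1/2})$ in absolute value. Take $h=2CW^{-1/2}$ with $W$ large. Then the coefficient of $xy^r$ in $s_3-s_0$ is at least $(r+1)-1=r$.

Smoothness across the three edges gives polynomials $g_i$ with
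$$s_1-s_0=y^{r+1}g_1,\qquad s_2-s_1=x^{r+1}g_2,\qquad s_3-s_2=(y+hx)^{r+1}g_3 .$$
As $r\ge1$, only the last difference contains the monomial $xy^r$, with coefficient $(r+1)hg_3(0)$. Hence $g_3(0)\ge1/(2h)$. But $g_3(0)$ is the coefficient of $y^{r+1}$ in $s_3-s_2$. It follows that $\|s\|_{\infty,\Omega}\ge c/h\asymp W^{1/2}$, while $m$ stays bounded. ∎

**Example 5.** Theorem 1 fails for every degree if the weight may vary by a factor of 9 inside each triangle. Take the planar cone over the intervals $[j,j+1]$, $0\le j\le J$. Use the weight $R^{-j}a(y-j)$ over $[j,j+1]$, where $a=9$ on $(0,1/2)$ and $a=1$ on $(1/2,1)$. Identity (4.1) still holds, with $P'$ the weighted projection onto univariate linear splines.

Let $g$ be the indicator of $[0,1]$, and let $x_j$ be the nodal values of $P'g$. Suppose the norms were bounded, and let $R\to\infty$. The normal equations give $x_0,x_1\to1$. Since $\int_0^1y(1-y)a=5/6$ and $\int_0^1y^2a=2/3$, they also give $x_{j+1}=-\frac54x_j+o(1)$ for $j\ge1$. So the bound would be at least $(5/4)^J$ for every $J$.

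## 5. Discussion

Continuous splines of degree at least three can be fitted by least squares on any planar triangulation, with any allocation of weight among the triangles, without losing stability in the supremum norm. Graded and anisotropic meshes therefore need no separate theory. Derivative continuity changes this. For the full spaces $S^r_d$ with $r\ge1$, Examples 3 and 4 show that neither the mesh condition nor the balance condition of Lai and Wang (2013) can simply be dropped.

Theorems 3 and 4 are limited to small penalties and to designs that are nearly uniform inside each triangle. Example 5 shows that some restriction of the second kind is needed, but our tolerance $\eta$ is probably far too small. We do not know whether subspaces of $S^r_d$ with extra smoothness at the vertices, which exclude the spline of Example 4, are stable for all weights on shape-regular triangulations.

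## Supplement: Proofs

### S1. Polynomials on one triangle

Fix a triangle with vertices $v_i$, opposite edges $e_i$ and barycentric coordinates $b_i$, and drop the subscript $\tau$. Expectations in this section refer to the uniform distribution on the triangle. Let $d\ge3$.

We first note that
$$\|p\|_\infty\le M\|p\|\qquad(p\in\mathbf P_d).\tag{S.1}$$
If $z$ is uniform on the unit sphere of $\mathbb C^3$, then $(|z_1|^2,|z_2|^2,|z_3|^2)$ is distributed as $(b_1,b_2,b_3)$. So $\mathbf P_d$ embeds isometrically in the space of polynomials of bidegree $(d,d)$ in $(z,\bar z)$. That space is unitarily invariant and has dimension $M^2$. Its reproducing kernel therefore equals $M^2$ on the diagonal, which gives (S.1).

We use the coordinates $(t,y)\in[0,1]^2$ defined by
$$b_1=1-t,\qquad b_2=t(1-y),\qquad b_3=ty .$$
The uniform distribution is $2t\,dt\,dy$, and $\mathbf P_d=\operatorname{span}\{t^ky^j:j\le k\le d\}$. The edges $e_1,e_2,e_3$ are $t=1$, $y=1$, $y=0$.

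Let $P_j^{(\alpha,\beta)}$ denote the Jacobi polynomials (Szegő (1975)). The functions $t^kP_j^{(0,2k+1)}(2t-1)$, $0\le j\le d-k$, are orthogonal in $L^2(2t\,dt)$. They equal one at $t=1$ and have squared norms $1/(j+k+1)$. Hence
$$\mu_k:=\max_{0\ne Q\in\operatorname{span}(t^k,\dots,t^d)}\frac{Q(1)^2}{\int_0^1Q^2\,2t\,dt}=\sum_{j=k+1}^{d+1}j .\tag{S.2}$$
In particular $\mu_2=M-3$.

Define the interior space and the three edge spaces by
$$V_0=b_1b_2b_3\mathbf P_{d-3},\qquad V_i=\{p\in b_jb_k\mathbf P_{d-2}:p\perp V_0\},\quad\{i,j,k\}=\{1,2,3\}.$$
Members of $V_i$ vanish on $e_j$ and $e_k$. Restriction to $e_i$ maps $V_i$ bijectively onto the polynomials of degree at most $d$ on $e_i$ that vanish at both ends.

**Lemma 1.** *There is a univariate polynomial $\phi$ of degree at most $d$, with $\phi(0)=0$ and $\phi(1)\ne0$, such that the functions $\phi_i=\phi(b_i)$ have unit norm and:*

*(i) $\phi_1$ is orthogonal to $V_0$, $V_2$ and $V_3$;*

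*(ii) $|\langle\phi_1,\phi_2\rangle|\le1/(M-1)$;*

*(iii) for $p\in V_1$, $\langle\phi_1,p\rangle$ is a fixed multiple of the mean of $p$ over $e_1$, and*
$$|\langle\phi_1,p\rangle|\le\gamma\|p\|,\qquad\gamma^2=\frac{M-3}{M(M-1)} .$$

**Proof.** The polynomials $\psi_j(x)=j^{1/2}P^{(1,0)}_{j-1}(2x-1)$, $1\le j\le d+1$, are orthonormal for the density $2(1-x)$ of $b_1$. They satisfy $\psi_j(1)=j^{3/2}$ and $\psi_j(0)=(-1)^{j-1}j^{1/2}$.

Since $E(b_2^k\mid b_1)=(1-b_1)^k/(k+1)$, the operator $g\mapsto E\{g(b_2)\mid b_1=\cdot\}$ is triangular on polynomials. It is also symmetric, so
$$\langle\psi_i(b_1),\psi_j(b_2)\rangle=\mathbf 1\{i=j\}\,(-1)^{j-1}/j .\tag{S.3}$$

Put $\theta_j=(-1)^{d+1-j}$ and $H=\sum_jj^{1/2}(j-\theta_j)\psi_j$. For every $g$ of degree at most $d$,
$$\langle H(b_1),g(b_1)\rangle=g(1)-(-1)^dg(0),\tag{S.4}$$
as one checks for $g=\psi_j$. We have $\sum j=\sum\theta_jj^2=M$ and $\sum j^3=M^2$. Therefore $H(0)=0$ and $\|H(b_1)\|^2=H(1)=M^2-M$. Set $\phi=H/(M^2-M)^{1/2}$.

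By (S.3),
$$\langle H(b_1),H(b_2)\rangle=\sum_j(-1)^{j-1}(j-\theta_j)^2=(-1)^d\Big(-M+\sum_j\theta_j\Big).$$
Since $\sum\theta_j\in\{0,1\}$, this proves (ii).

For $p\in\mathbf P_d$, the function $\bar p(x)=E(p\mid b_1=x)$ is a polynomial of degree at most $d$. Here $\bar p(1)=p(v_1)$, and $\bar p(0)$ is the mean of $p$ over $e_1$. Both vanish for $p$ in $V_0$, $V_2$ or $V_3$, so (S.4) gives (i). For $p\in V_1$, $\bar p$ is divisible by $(1-x)^2$. Then (S.2) gives $\bar p(0)^2\le(M-3)\|p\|^2$, and (S.4) gives (iii). ∎

For $p\in V_1$, let $p^+$ and $p^-$ be its even and odd parts under the reflection $b_2\leftrightarrow b_3$. Both lie in $V_1$.

**Lemma 2.** *Let $c=(-1)^d6/M$. If $p\in V_1$, $p_2\in V_2$, $p_3\in V_3$ and $\|p_2\|,\|p_3\|\le1$, then*
$$\langle p,p_2+p_3\rangle^2\le\frac{13+5c}{18}\|p^+\|^2+\frac{13-5c}{18}\|p^-\|^2 .$$

**Proof.** *Step 1: two edges with a common vertex.* We compute the angles between $V_2$ and $V_3$, both of which lie in $b_1\mathbf P_{d-1}$.

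Apply the Gram–Schmidt process in $L^2(2t\,dt)$ to $(1-t)t^{d-1},(1-t)t^{d-2},\dots,(1-t)$, in this order. This gives orthonormal $R_{d-1},\dots,R_0$, where $R_k$ has a zero of order exactly $k$ at $t=0$. Let $\Pi_k$ be the polynomials in $y$ of degree at most $k$. Then $R_k\Pi_k\subset b_1\mathbf P_{d-1}$, and a dimension count gives the orthogonal decomposition
$$b_1\mathbf P_{d-1}=\bigoplus_{k=0}^{d-1}R_k(t)\,\Pi_k .$$

A sum $\sum R_kg_k$ vanishes on $e_3$ if and only if every $g_k(0)=0$. It lies in $V_0$ if and only if every $g_k$ vanishes at both $0$ and $1$. For $k\ge1$, let $U_k$ be the orthogonal complement in $\Pi_k\subset L^2(0,1)$ of the polynomials that vanish at both ends. It has dimension two. Let $L_k\in U_k$ be a unit vector with $L_k(0)=0$. Then
$$\{R_k(t)L_k(y)\}_{k=1}^{d-1}\qquad\text{and}\qquad\{R_k(t)L_k(1-y)\}_{k=1}^{d-1}$$
are orthonormal bases of $V_2$ and $V_3$, and members with different $k$ are orthogonal.

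The plane $U_k$ is spanned by the representers in $\Pi_k$ of evaluation at $0$ and at $1$. Expansion in Legendre polynomials shows that these have squared norms $\sum_{i\le k}(2i+1)=(k+1)^2$ and inner product $\sum_{i\le k}(-1)^i(2i+1)=(-1)^k(k+1)$. The vectors $L_k(y)$ and $L_k(1-y)$ are their respective perpendiculars in $U_k$. Hence
$$\Big|\int_0^1L_k(y)L_k(1-y)\,dy\Big|=\frac1{k+1}.$$

The cosines of the angles between $V_2$ and $V_3$ are thus $1/2,1/3,\dots,1/d$. The value $1/2$ belongs to $R_1L_1$. Up to sign, this is the unit vector of $V_2$ orthogonal to all members whose restriction to $e_2$ vanishes to second order at the common vertex $v_1$.

Now relabel the vertices and apply this at the two ends of $e_1$. Let $u\in V_1$ be a unit vector orthogonal to the members of $V_1$ whose restriction to $e_1$ vanishes to second order at $y=0$. Let $u'$ be its reflection. For $p\in V_1$, the squared norms of the projections of $p$ onto the other two edge spaces are at most
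$$\tfrac19\|p\|^2+\tfrac5{36}\langle p,u\rangle^2\qquad\text{and}\qquad\tfrac19\|p\|^2+\tfrac5{36}\langle p,u'\rangle^2 .\tag{S.5}$$

*Step 2: $\langle u,u'\rangle=c$.* For $2\le k\le d$, let $G_k$ be $y(1-y)P^{(2,2)}_{k-2}(2y-1)$, normalized in $L^2(0,1)$. These functions are orthonormal, and $G_k(1-y)=(-1)^kG_k(y)$. The endpoint values and norms of the Jacobi polynomials give
$$4G_k'(0)^2=a_k:=(2k+1)(k-1)k(k+1)(k+2).$$

We have the orthogonal decomposition
$$b_2b_3\mathbf P_{d-2}=\bigoplus_{k=2}^d\operatorname{span}(t^k,\dots,t^d)\,G_k(y),$$
in which $V_0$ consists of the sums whose factors in $t$ all vanish at $t=1$. So $V_1$ has the orthonormal basis $Q_k(t)G_k(y)$, where $Q_k$ is the unit maximizer in (S.2) with $Q_k(1)=\mu_k^{1/2}$. The vector $u$ represents the derivative along $e_1$ at $y=0$, up to a scalar. Its coordinates are therefore proportional to $\mu_k^{1/2}G_k'(0)$, and
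$$\langle u,u'\rangle=\frac{\sum_{k=2}^d(-1)^k\mu_ka_k}{\sum_{k=2}^d\mu_ka_k}.$$

Put $\pi_j=(j-2)(j-1)j(j+1)(j+2)$. Then
$$a_k=\pi_{k+1}+\pi_k=\tfrac13\{(k+1)\pi_{k+1}-k\pi_k\}.$$
Insert (S.2), exchange the order of summation, and write $D=d+1$. The sums over $k$ telescope, and we obtain
$$\sum_k(-1)^k\mu_ka_k=\sum_{j=3}^{D}(-1)^{j-1}j\pi_j=\frac{(-1)^d(D+3)\pi_D}2,$$
$$\sum_k\mu_ka_k=\frac13\sum_{j=3}^{D}j^2\pi_j=\frac{D(D+1)(D+3)\pi_D}{24}.$$
The last equality in each line follows by induction on $D$, using $(D+2)\pi_{D-1}=(D-3)\pi_D$. The ratio is $(-1)^d12/\{D(D+1)\}=c$.

*Step 3: conclusion.* By Step 2, $\|u^\pm\|^2=(1\pm c)/2$. Hence
$$\langle p,u\rangle^2+\langle p,u'\rangle^2=2\langle p^+,u^+\rangle^2+2\langle p^-,u^-\rangle^2\le(1+c)\|p^+\|^2+(1-c)\|p^-\|^2 .$$
Since $\langle p,p_2+p_3\rangle^2$ is at most twice the sum of the two quantities in (S.5), the lemma follows. ∎

**Lemma 3.** *Let $\kappa=2/5$ if $d=3$, and $\kappa=2/7$ if $d\ge4$. Suppose that $|x_i|\le\kappa$, $p_i\in V_i$ and $\|p_i\|\le1$ for $i=1,2,3$. Then*
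$$|\langle\phi_1,\ x_2\phi_2+x_3\phi_3+p_1\rangle|\le0.982\,\kappa,\tag{S.6}$$
$$|\langle p,\ x_1\phi_1+p_2+p_3\rangle|\le0.982\,\|p\|\qquad(p\in V_1).\tag{S.7}$$

**Proof.** By Lemma 1, the left side of (S.6) is at most $\kappa\{2/(M-1)+\gamma/\kappa\}$. In (S.7) we may take $\|p\|=1$.

If $d\ge4$, then $M\ge15$, $\gamma^2\le2/35$ and $|c|\le2/5$. By Lemmas 1 and 2, the two claims follow from
$$\tfrac17+\tfrac72\sqrt{\tfrac2{35}}<0.980,\qquad\sqrt{\tfrac56}+\tfrac27\sqrt{\tfrac2{35}}<0.982 .$$

If $d=3$, then $M=10$, $\gamma^2=7/90$ and $c=-3/5$. For (S.6), we have $\frac29+\frac52\gamma<0.92$. For (S.7), put $\xi=\|p^+\|$. The odd part $p^-$ has mean zero over $e_1$, so $|\langle\phi_1,p\rangle|\le\gamma\xi$. By Lemma 2 and the Cauchy–Schwarz inequality, the left side of (S.7) is at most
$$\sqrt{\tfrac89-\tfrac13\xi^2}+\kappa\gamma\xi\le\sqrt{\tfrac89(1+3\kappa^2\gamma^2)}<0.961 .\qquad∎$$

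### S2. Stability

**Proof of Theorem 1.** Let $s=P_wf$. On each triangle there is a unique decomposition
$$s|_\tau=\sum_{v\in\tau}x_v\phi_v+\sum_{e\subset\tau}p_e+p_\tau .$$
Here $\phi_v$ is the function of Lemma 1 for the vertex $v$, $p_e$ lies in the edge space of $e$, and $p_\tau$ lies in the interior space. Indeed, the vertex values determine the $x_v$, the restrictions to the edges then determine the $p_e$, and the remainder vanishes on the boundary of $\tau$.

Since $s$ is continuous, $x_v$ does not depend on $\tau$. The restriction of $\phi_v$ to an edge depends only on that edge, so the same is true of the restriction of $p_e$ to $e$. If two triangles share $e$, the affine map between them that fixes $e$ pointwise preserves the normalized inner product and the edge space. It therefore carries one piece $p_e$ to the other, and $\|p_e\|$ does not depend on $\tau$ either. Extended by zero, $\phi_v$, $p_e$ and all interior functions belong to $S^0_d(\triangle)$.

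We test the normal equations with these splines. The interior functions show that $p_\tau$ is the orthogonal projection of $f|_\tau$ onto $V_0$, so $\|p_\tau\|_\tau\le\|f\|_\tau$. By Lemma 1(i), the other two tests give
$$x_v=\operatorname*{av}_{\tau\ni v}\ \langle\phi_v,\ f-x_{v'}\phi_{v'}-x_{v''}\phi_{v''}-p_{e(v)}\rangle_\tau,\tag{S.8}$$
$$\|p_e\|^2=\operatorname*{av}_{\tau\supset e}\ \langle p_e,\ f-x_{v(e)}\phi_{v(e)}-p_{e'}-p_{e''}\rangle_\tau .\tag{S.9}$$
Here "av" is the average with weights proportional to $w_\tau$. Primes mark the other vertices or edges of $\tau$, while $e(v)$ and $v(e)$ are the opposite edge and vertex. The weights enter the proof only through these averages.

Let $\omega\ge0$ be any function on $\triangle$ such that $\omega(\tau')\ge q\,\omega(\tau)$ whenever $\tau$ and $\tau'$ intersect. For a vertex or an edge $F$, put $\omega_F=\min_{\tau\supset F}\omega(\tau)$. For any two such faces $F,F'$ of a triangle $\tau$,
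$$\omega_F\le\omega(\tau)\le\omega_{F'}/q .$$
Set
$$Z=\max\Big\{\max_v\frac{\omega_v|x_v|}\kappa,\ \max_e\omega_e\|p_e\|\Big\},\qquad\Phi=\max_\tau\ \omega(\tau)\sup_g|\langle f,g\rangle_\tau|,$$
where $g$ ranges over the three vertex functions of $\tau$ and the unit vectors of its three edge spaces. Clearly $\Phi\le\max_\tau\omega(\tau)\|f\|_\tau$.

Multiply (S.8) by $\omega_v$ and (S.9) by $\omega_e$, and apply Lemma 3 to each term of the averages. This yields
$$\omega_v|x_v|\le\Phi+0.982\,\kappa Z/q,\qquad\omega_e\|p_e\|\le\Phi+0.982\,Z/q .$$
Since $0.982/q<0.99$ and $Z$ is finite, $Z\le100\Phi/\kappa$. For every $\tau$ it follows that
$$\omega(\tau)\|s-p_\tau\|_\tau\le3(\kappa+1)Z/q\le1361\,\Phi .\tag{S.10}$$
Adding the interior part gives
$$\max_\tau\omega(\tau)\|P_wf\|_\tau\le C_0\max_\tau\omega(\tau)\|f\|_\tau .\tag{S.11}$$
The choice $\omega=q^{\operatorname{dist}(\tau,\cdot)}$ proves (3.1), and (S.1) then gives $\|P_w\|_\infty\le C_0M$. ∎

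**Proof of Theorem 2.** Sufficiency is Theorem 1 with $w_\tau=A_\tau$. Necessity follows from Oswald's theorem and Examples 1–3. ∎

**Proof of Proposition 1.** The first inequality is the case $N=1$. For the second, we show that vertex and edge functions have small $L^1$ norms.

If $p\in V_1$ is a unit vector, then $(1-t)(t\partial_t-d)p$ lies in $V_0$ and so is orthogonal to $p$. Integration by parts turns this into $E(b_1p^2)=1/(2d+3)$. Hence
$$(E|p|)^2\le E\{(b_1+1/d)p^2\}\,E\{(b_1+1/d)^{-1}\}\le\frac{4\log(1+d)}d .$$
Similarly, $(1-x)(x\phi'-d\phi)$ has degree at most $d$ and vanishes at $0$ and $1$. By (S.4) it is orthogonal to $\phi$, which gives $E(t\phi_1^2)=2/(2d+3)$. Since $E(1/t)=2$, we get $(E|\phi_1|)^2\le4/(2d+3)$.

For $|f|\le1$ and $\omega=1$ we thus have $\Phi\le C(\log d/d)^{1/2}$. Apply (S.10) to $\triangle$ and to the triangulation consisting of $\tau$ alone. The interior parts of the two projections agree, so (S.1) yields
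$$\|P_w\|_\infty\le\Lambda_d+Cd^{3/2}(\log d)^{1/2}.$$

Finally, evaluation at $v_1$ is represented in $\mathbf P_d$ by $\sum_j\psi_j(1)\psi_j(b_1)$. Its $L^1$ norm is the Lebesgue constant, at the endpoint $1$, of the Jacobi expansion with parameters $(1,0)$. This is of exact order $d^{3/2}$ (Szegő (1975), Section 9.41). Hence $\Lambda_d$ is at least a constant multiple of $d^{3/2}$. ∎

### S3. Regression

By (A1), the form $\mathcal A(s,s)=\sum_is(\mathbf X_i)^2+\lambda\mathcal E(s)$ is positive definite on $S^0_d(\triangle)$. So (2.1) has a unique minimizer, which is linear in the responses.

**Proof of Theorem 3.** Let $Im$ be the Lagrange interpolant of $m$ at the points whose barycentric coordinates are multiples of $1/d$. It belongs to $S^0_d(\triangle)$. By affine invariance, $\|m-Im\|_{\infty,\tau}\le C_d\delta_d(\tau)$, and on $\tau$ the spline $Im$ is within $C_d\delta_1(\tau)$ of an affine function.

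Define an operator $T_\tau$ on $\mathbf P_d$ and a polynomial $g_\tau\in\mathbf P_d$ by requiring, for all $p,p'\in\mathbf P_d$,
$$\langle p+T_\tau p,p'\rangle_\tau=\langle p,p'\rangle_{n,\tau}+\frac\lambda{n_\tau}\mathcal E_\tau(p,p'),$$
$$\langle g_\tau,p'\rangle_\tau=\langle m-Im,p'\rangle_{n,\tau}-\frac\lambda{n_\tau}\mathcal E_\tau(Im,p').$$
The operator $T_\tau$ is symmetric, so (A1) and (A2) give $\|T_\tau\|\le2\eta$. Since $\mathcal E_\tau$ annihilates affine functions,
$$\|g_\tau\|_\tau\le C_d\{\delta_d(\tau)+\lambda_\tau\delta_1(\tau)\}.$$

Let $u=E\widehat m_\lambda-Im$. The normal equations for (2.1) state that
$$\sum_\tau n_\tau\langle u+T_\tau u-g_\tau,s\rangle_\tau=0\qquad\text{for all }s\in S^0_d(\triangle).$$
That is, $u=P_w(g-Tu)$ with $w_\tau=n_\tau$, where $g$ and $Tu$ are defined piecewise. Apply (S.11) with $\omega=q^{\operatorname{dist}(\tau,\cdot)}$. Since $2\eta C_0=1/2$, the term in $Tu$ can be absorbed into the left side, and $\|u\|_\tau\le C_dB_\tau$. Now (S.1) gives (3.2).

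For the noise, let $K$ be the reproducing kernel of $S^0_d(\triangle)$ under $\mathcal A$. Then
$$\widehat m_\lambda(\mathbf x)-E\widehat m_\lambda(\mathbf x)=\sum_iK(\mathbf x,\mathbf X_i)\sigma(\mathbf X_i)\epsilon_i .$$
For $\mathbf x\in\tau$, (A1) and (S.1) give
$$\sum_iK(\mathbf x,\mathbf X_i)^2\le K(\mathbf x,\mathbf x)=\sup_{s\ne0}\frac{s(\mathbf x)^2}{\mathcal A(s,s)}\le\frac{2M^2}{n_\tau}.\tag{S.12}$$
Under (A3), the noise term at $\mathbf x$ is therefore sub-Gaussian with variance proxy $2M^2\bar\sigma^2/n_\tau$. On each triangle, its supremum is at most $C_d$ times its largest absolute value at the $M$ interpolation points. A union bound over these $NM$ points completes the proof. ∎

**Proof of Theorem 4.** The upper variance bound follows from (S.12). By (A1) and (A2), $\lambda\mathcal E(s)\le\sum_is(\mathbf X_i)^2$ for every spline $s$. Taking $s=K(\mathbf x,\cdot)$ gives
$$\sum_iK(\mathbf x,\mathbf X_i)^2\ge K(\mathbf x,\mathbf x)/2 .$$
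Some vertex of $\tau$ has a piecewise linear hat function $s$ with $s(\mathbf x)\ge1/3$. This function has zero energy and satisfies $\mathcal A(s,s)\le n_\tau^*$. So $K(\mathbf x,\mathbf x)\ge1/(9n_\tau^*)$, which proves the lower variance bound.

Since $K(\mathbf x,\mathbf X_i)^2\le K(\mathbf x,\mathbf x)K(\mathbf X_i,\mathbf X_i)$, (S.12) also gives
$$\frac{\max_iK(\mathbf x,\mathbf X_i)^2}{\sum_iK(\mathbf x,\mathbf X_i)^2}\le\frac{4M^2}{\min_{\tau'}n_{\tau'}}\to0 .$$
As the $\epsilon_i$ are i.i.d. with finite variance and $c_\sigma\le\sigma\le C_\sigma$, the Lindeberg condition holds. By (3.2) and the lower variance bound, the squared bias divided by the variance is $O(n_\tau^*B_\tau^2)=o(1)$. ∎
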